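# On the maximal order of iterative methods at simple zeros with vanishing higher derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation variants of Newton's method reach order $2d+1$ at a nonsingular zero where the derivatives of orders $2,\dots,d$ vanish. For $d\ge2$, we determine the highest order that this hypothesis allows for a real scalar equation, among deterministic methods without memory that make $N\ge 2$ evaluations of the function or its derivatives per step. It is given by a linear recurrence, whose values for $d=2$ are $3,6,14,31,70,\dots$. The supremum of the efficiency indices is the largest root of $t^3-2t^2-(d-1)(t-1)$. The upper bound on the order also holds for systems of any size, even if a whole derivative tensor counts as one evaluation. It fails if a linear combination of derivatives counts as one evaluation.

*Keywords:* Nonlinear equations; Newton's method; Convergence order; Efficiency index; Kung–Traub bound

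## 1. Introduction

Newton's method and its variants converge faster than usual when some derivatives vanish at the solution. We say that a zero $\alpha$ of $F:D\subseteq\mathbb R^n\to\mathbb R^n$ is *$d$-flat* if $F'(\alpha)$ is nonsingular and $F^{(j)}(\alpha)=0$ for $2\le j\le d$.

For a single equation, Gerlach [1] and Ford and Pennline [2] exploited the fact that Newton's method has order $d+1$ at such a zero. Raydan [3] obtained the order $(1+\sqrt{1+4d})/2$ for the secant method, which has memory. For systems, Cordero and Torregrosa [4] obtained order $2d+1$ from quadrature rules of degree $2d-1$, which require at least $d+2$ evaluations of $F$ and $F'$. We ask how far these orders can be raised under the same hypothesis.

A *method with $N$ evaluations* starts from a point $x$, requests at most $N$ values $F^{(j)}(y)$, and returns the next iterate $\Phi_F(x)$. Each real node $y$, each order $j\ge0$ and the output are arbitrary deterministic functions of $x$ and of the answers already received in this step. The rules may depend on $d$. The method has *order $p$ at $d$-flat zeros* if
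$$\|\Phi_F(x)-\alpha\|=O(\|x-\alpha\|^p),\qquad x\to\alpha,$$
for every real analytic $F$ with a $d$-flat zero $\alpha$. The constant may depend on $F$. For $n=1$, the *efficiency index* is $p^{1/N}$.

For general simple zeros, Kung and Traub [5] constructed methods of order $2^{N-1}$ and conjectured that they are optimal. Woźniakowski [6] proved this for Hermite information, and Colbrook recently proved the full conjecture.

**Theorem 1** (See [7]). *If $n=1$ and a method with $N$ evaluations has order $p$ at all simple zeros, then $p\le2^{N-1}$.*

Castro Marín [8] gave the corresponding bound for systems. These results do not apply to $d$-flat zeros with $d\ge2$, where Newton's method already exceeds the bound.

From now on $d\ge2$. We prove that $2^{N-1}$ must be replaced by the integer $p_N$ defined by
$$p_{-1}=0,\qquad p_0=1,\qquad p_k=\sum_{i=0}^{k-1}p_i+(d-1)p_{k-2}\quad(k\ge1).\tag{1}$$
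Thus $p_1=1$, $p_2=d+1$, $p_3=2d+2$, $p_4=d^2+3d+4$, and
$$p_k=2p_{k-1}+(d-1)(p_{k-2}-p_{k-3})\ge2p_{k-1}\quad(k\ge2).\tag{2}$$

In Section 2 we construct scalar methods of order $p_N$. Section 3 contains the main result: in no dimension can a method with $N$ evaluations have higher order at $d$-flat zeros. Section 4 is devoted to efficiency indices and examples.

The outer scheme of the proof, which chooses answers adversarially and then builds one function preserving them, comes from Brent, Winograd and Wolfe [9] and from [7]. The central estimate has to be different. The Wronskian estimate of [7] holds for arbitrary linear functionals, whereas we show in Section 4 that the bound $p_N$ is false in that generality. We use instead sign counts for real polynomials, applied at each of the scales on which the nodes approach the zero.

## 2. Description and convergence analysis of the optimal methods

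Let $\alpha$ be a $d$-flat zero of a scalar function $f$. The local inverse $\psi$ of $f$ satisfies $\psi(w)=\alpha+\psi'(0)w+O(w^{d+1})$. We therefore remove the powers $w^2,\dots,w^d$ from the inverse interpolation scheme of [5].

Put $z_0=z_1=x$ and $w_i=f(z_i)$. For $k=2,\dots,N$, let $Q_k$ be the combination of the first $k$ of the monomials $1,w,w^{d+1},w^{d+2},\dots$ such that
$$Q_k(w_i)=z_i\quad(1\le i<k),\qquad Q_k'(w_1)=1/f'(x),\tag{3}$$
and set $z_k=Q_k(0)$. The next iterate is $z_N$, unless some $w_i$ is zero, in which case we return $z_i$. The evaluations are $f(x),f'(x),f(z_2),\dots,f(z_{N-1})$.

The point $z_2$ is Newton's iterate, and
$$z_3=z_2-\frac{d}{d-(d+1)\mu+\mu^{d+1}}\,\frac{f(z_2)}{f'(x)},\qquad \mu=\frac{f(z_2)}{f(x)}.\tag{4}$$

**Theorem 2.** *Let $n=1$ and $N\ge2$. Method (3) is well defined near every $d$-flat zero of an analytic function and has order $p_N$ at such zeros.*

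**Proof.** We prove by induction on $k\ge2$ that $z_k$ is well defined and
$$z_k-\alpha=O\big(w_0w_1\cdots w_{k-1}\,w_{k-2}^{\,d-1}\big).\tag{5}$$
Since $w_i=O(z_i-\alpha)$, this and (1) give $z_k-\alpha=O(|x-\alpha|^{p_k})$. The induction hypothesis also gives $w_i=o(w_{i-1})$ for $2\le i<k$, so $w_1,\dots,w_{k-1}$ are distinct.

Let $H$ be the polynomial of degree less than $k$ satisfying (3), and let $\omega(w)=\prod_{i=0}^{k-1}(w-w_i)$. The interpolants of degree at most $k+d-2$ are $H+\omega q$ with $\deg q\le d-2$. One of them has the form $z+bw+O(w^{d+1})$ exactly when the Taylor coefficients of orders $d-1$ and $d$ of $(z+bw-H)/\omega$ at $0$ vanish.

Write $\psi-H=\omega\varphi$. By Cauchy's formula for divided differences, each Taylor coefficient $\varphi_j$ of $\varphi$ stays bounded as $x\to\alpha$. Also $\omega(0)/\omega(w)=\sum h_jw^j$, where $h_j$ is the complete symmetric polynomial of degree $j$ in $1/w_0,\dots,1/w_{k-1}$. The two conditions become
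$$h_j(z-\alpha)+h_{j-1}(b-\psi'(0))=-\omega(0)\varphi_j,\qquad j=d-1,\,d.$$

By the Jacobi–Trudi identity, the determinant $\Delta=h_{d-1}^2-h_dh_{d-2}$ is the Schur polynomial of shape $(d-1,d-1)$. It is homogeneous of degree $2d-2$, has degree at most $d-1$ in each variable, has nonnegative coefficients, and contains the product of the $(d-1)$th powers of any two variables [10, Sections I.3 and I.5]. Each of its monomials is therefore either equal to $(w_{k-1}w_{k-2})^{1-d}$ or of smaller order. Hence
$$|\Delta|\ge\tfrac12|w_{k-1}w_{k-2}|^{1-d}$$
for $x$ near $\alpha$, and $Q_k$ exists and is unique. As $h_{d-1}$ and $h_{d-2}$ are $O(|w_{k-1}|^{1-d})$, Cramer's rule gives (5). $\square$

## 3. The order barrier

We identify a pair $\ell=(x,j)$, with $x$ real, with the *evaluation* $\ell(h)=h^{(j)}(x)$. For a linear functional $\tau$ on polynomials we write $\tau_\lambda=\tau(t^\lambda)$. The exponents allowed at a $d$-flat zero form the set
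$$S^*=\{1,d+1,d+2,\dots\}.$$

The first lemma limits the cancellation among $r$ evaluations. The idea of completing the conditions to pairs comes from the theorem of Atkinson and Sharma [11] on Birkhoff interpolation.

**Lemma 1.** *Let $S=\{\nu_1<\nu_2<\cdots\}$ be either $S^*$ or $\{q,q+1,\dots\}$ with $q\ge1$. Let $\tau$ be a linear combination of $r$ evaluations $(x_i,j_i)$, where $0<|x_i|\le s$ and*
$$j_1\le\nu_1,\qquad j_{i+1}\le\nu_{2i-1}\quad(1\le i<r).\tag{6}$$
*Then, for each $\lambda\in S$,*
$$|\tau_\lambda|s^{-\lambda}\le C\max_{1\le i\le2r-1}|\tau_{\nu_i}|s^{-\nu_i},$$
*where $C$ depends only on $S$, $r$ and $\lambda$.*

**Proof.** By scaling, take $s=1$. Removing $\nu_1$ from $S$ preserves the hypotheses, so by induction it suffices to treat $\lambda=\nu_{2r}$.

Let $[a,b]$ be the convex hull of $0,x_1,\dots,x_r$. Call the situation *special* if $S=S^*$, $d$ is even and $a<0<b$. In the special situation mark both endpoints. Otherwise mark one nonzero endpoint.

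At each node, go through its evaluations by increasing order, and assign to $(x_i,j_i)$ the two smallest integers $\ge j_i$ not yet assigned at that node. These are consecutive. As an exception, assign only one integer to the first evaluation at a marked node. Impose $h^{(j)}(x_i)=0$ for every assigned $j$, and in the special situation also impose $h^{(d+1)}(0)=0$. These $2r-1$ conditions have a real solution $h\ne0$ in the span of $t^{\nu_1},\dots,t^{\nu_{2r}}$, and $\tau(h)=0$.

Suppose that $h^{(m)}$ has no zero in $[-1,1]$. We claim that $m\ge\nu_{2r}$.

Let $V(t)$ be the number of sign changes in $h(t),\dots,h^{(m)}(t)$, and let $Z(t)$ be the number of zero entries. If $h^{(j)}(x)=0$ with $j<m$, then $h^{(j)}h^{(j+1)}$ is negative just to the left of $x$ and positive just to the right. Thus $V(a+)\le m-Z(a)$ and $V(b-)\ge Z(b)$, so
$$m\ge Z(a)+Z(b)+\sum_{a<x<b}\big(V(x-)-V(x+)\big).\tag{7}$$
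The same observation gives the usual Budan–Fourier count. A maximal run of $u$ zero entries at $x$ lowers $V$ by $u$ if it begins with $h$. Otherwise it lowers $V$ by an even number that is at least $u-1$, hence by at least $2\lfloor u/2\rfloor$.

Let $k$ be the number of indices with $j_i\le m$. Since $h^{(m)}(0)\ne0$, we have $m\in S$, so $k\ge1$. For each of these indices, all derivatives from order $j_i$ to the last assigned order vanish at $x_i$, so the assigned orders are less than $m$. The nodes therefore contribute at least $2k-1$ to (7), or at least $\max\{1,2k-2\}$ in the special situation.

If $S=\{q,q+1,\dots\}$, the origin contributes at least $q$. If $S=S^*$, it contributes at least $1$, so $m\ge2$. Since $h^{(m)}(0)\neq0$, this forces $m\ge d+1$, and $m\ge d+2$ in the special situation. The origin then contributes at least $d$ if $d$ is odd or $0$ is an endpoint, and at least $d+1$ in the special situation.

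In every case $m\ge\nu_{2k}$. If $k<r$, then (6) gives $j_1,\dots,j_{k+1}\le m$, contrary to the definition of $k$. So $k=r$, which proves the claim.

Taking $m=\deg h$ shows that $\deg h=\nu_{2r}$, and we may take $h$ monic. For $m<\nu_{2r}$ the polynomial $h^{(m)}$ vanishes somewhere in $[-1,1]$, so $\max|h^{(m)}|\le2\max|h^{(m+1)}|$ on that interval. The coefficients of $h$ are thus bounded in terms of $\nu_{2r}$, and $\tau(h)=0$ gives the result. $\square$

The number $2r-1$ cannot be reduced in general. For the Gaussian rule on $[0,1]$ with $r-1$ nodes $\xi_i$ and weights $A_i$, the functional $h(1)-\sum A_ih'(\xi_i)$ annihilates $t,\dots,t^{2r-2}$. For the first two evaluations of a method we shall need to exclude such positions.

Put $\gamma_{q,j}(\mu)=\binom{q+\mu}{j}\big/\binom qj$. Let $\mathcal K$ be the finite set of all $\kappa\in\mathbb C\setminus\{1\}$ such that $\kappa^g=\gamma_{q,j'}(g)/\gamma_{q,j}(g)$ for some $g\in\{1,d\}$ and $0\le j,j'\le q\le d+2N$.

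**Lemma 2.** *Let $g\in\{1,d\}$ and $j_1,j_2\le q\le d+2N$. Suppose that $|x_1|,|x_2|\le s$, $0<\varepsilon\le s$, and $|x_1-\kappa x_2|\ge\varepsilon$ for all $\kappa\in\mathcal K$. Then every combination $\tau$ of $\ell_1=(x_1,j_1)$ and $\ell_2=(x_2,j_2)$ satisfies, for $\lambda\ge q$,*
$$|\tau_\lambda|s^{-\lambda}\le C\,(s/\varepsilon)^g\max\{|\tau_q|s^{-q},\,|\tau_{q+g}|s^{-q-g}\},$$
*where $C$ depends only on $d$, $N$ and $\lambda$.*

**Proof.** Take $s=1$, write $\tau=a_1\ell_1+a_2\ell_2$, and put $D_\mu=\gamma_{q,j_1}(\mu)x_1^\mu-\gamma_{q,j_2}(\mu)x_2^\mu$. Then
$$\tau_{q+\mu}-\gamma_{q,j_2}(\mu)x_2^\mu\,\tau_q=a_1\ell_1(t^q)D_\mu,$$
so it suffices to prove $|D_\mu|\le C\varepsilon^{-g}|D_g|$.

We have $D_g=\gamma_{q,j_1}(g)\prod(x_1-\kappa x_2)$, where $\kappa$ runs over the $g$th roots of $\gamma_{q,j_2}(g)/\gamma_{q,j_1}(g)$. The numbers $\gamma_{q,j}(g)\ge1$ increase strictly with $j$. If $j_1\ne j_2$, no root equals $1$, so $|D_g|\ge\varepsilon^g$, while $|D_\mu|\le C$. If $j_1=j_2$, then $|D_g|\ge\varepsilon^{g-1}|x_1-x_2|$ and $|D_\mu|\le C|x_1-x_2|$. $\square$

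For $0\le k\le N$, call a list of at least $k$ evaluations $\ell_i=(x_i,j_i)$ *$(k,c,\varepsilon)$-separated* if
$$|x_i|\ge c\,\varepsilon^{p_{i-1}}\quad(i\le k),\qquad |x_i|\ge c\quad(i>k),$$
and, when $k\ge2$, also $|x_1-\kappa x_2|\ge c\varepsilon$ for all $\kappa\in\mathcal K$. The next lemma is the central estimate.

**Lemma 3.** *Fix $k$, $c>0$ and the length of the list. There is an integer $M>d$ such that, for $0<\varepsilon<1/M$, every combination $\tau$ of a $(k,c,\varepsilon)$-separated list satisfies*
$$\varepsilon^{p_k}|\tau_0|\le M\max_{\lambda\in S^*,\ \lambda\le M}|\tau_\lambda|,\qquad \varepsilon^{p_k}|\tau_j|\le M\max_{j<\lambda\le M}|\tau_\lambda|\quad(2\le j\le d).$$

**Proof.** Each inequality remains true when $M$ increases, so we treat them one at a time. Let $\lambda_0<\lambda_1<\cdots$ be $0,1,d+1,d+2,\dots$ for the first, and $j,j+1,\dots$ for the others. Write
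$$[\sigma]_s^{a,b}=\max_{a\le i\le b}|\sigma_{\lambda_i}|s^{-\lambda_i}.$$

Suppose that there is a counterexample $\tau=\sum a_i\ell_i$ for every $M$, normalized by $\tau_{\lambda_0}=1$. Along this sequence, $A\lesssim B$ means $A=O(B)$, and $A\ll B$ means $A=o(B)$. We pass to subsequences finitely many times, so that in each comparison below either $A\ll B$ or $A\gtrsim B$.

We may also assume that each $j_i$ is constant or tends to infinity. Evaluations of the second kind eventually vanish on polynomials of any fixed degree, and we discard them without renumbering the rest. Let $J$ exceed all remaining orders. To reach a contradiction, it suffices to prove
$$[\tau]_1^{1,L}\gtrsim\varepsilon^{p_k}\tag{8}$$
for some fixed $L$.

*Step 1: cutoff polynomials.* Put $E=\lambda_{2k+2}$. Let $P,Q$ be sets of indices with $|x_i|\ll s$ on $P$ and $|x_i|\gtrsim s$ on $Q$. Define
$$\Omega(t)=t^E\prod_{i\in P}(t-x_i)^J,\qquad \chi(t)=\prod_{i\in Q}\Big(1-\frac{\Omega(t)}{\Omega(x_i)}\Big)^J.$$
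Then
$$\ell_i(t^\lambda\chi)=\ell_i(t^\lambda)\quad(i\in P),\qquad \ell_i(t^\lambda\chi)=0\quad(i\in Q).\tag{9}$$
Moreover, $t^E$ divides $\chi-1$, and $\chi(st)$ has bounded coefficients. Fix $L$ so that $\lambda_L\ge E+\deg\chi$ for all $P,Q$. For every functional $\sigma$ and every $\lambda<E$,
$$|\sigma(t^\lambda\chi)-\sigma_\lambda|\,s^{-\lambda}\lesssim[\sigma]_s^{2k+2,L}.\tag{10}$$

*Step 2: grouping the evaluations.* Call an evaluation *inner* if $x_i\to0$, which requires $i\le k$. The inner nodes fall into classes of comparable modulus, with scales $s_1\ll s_2\ll\cdots\ll1$. We visit these scales in increasing order, updating an integer $m$, a number $T$ and a functional $\sigma$. Initially
$$m=0,\qquad T=1,\qquad \sigma=\sigma^0,\quad\text{where }\ \sigma^0(h)=-h^{(\lambda_0)}(0)/\lambda_0!.$$

At scale $s$, list the unused evaluations with $|x_i|\lesssim s$ by increasing order $j_i$. Let $G$ be the set of indices of the longest initial segment satisfying (6) for $S=\{\lambda_{m+1},\lambda_{m+2},\dots\}$. If $G$ is empty, change nothing. Otherwise call $G$ a *group* of scale $s_G=s$, declare its members used, put $\theta=\sum_{i\in G}a_i\ell_i$, and replace $m,T,\sigma$ by
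$$m'=m+2|G|-1,\qquad T'=Ts^{\lambda_{m'}-\lambda_m},\qquad\sigma'=\sigma+\theta.$$
Always $m\le2k$. After scale $s$ has been visited, every unused evaluation with $|x_i|\lesssim s$ has order greater than the current $\lambda_m$.

*Step 3: an invariant.* We claim that, just after a group of scale $s$ has been added,
$$[\sigma]_s^{0,m}\gtrsim Ts^{-\lambda_m},\qquad[\sigma]_s^{m+1,L}\lesssim[\sigma]_s^{0,m}.\tag{11}$$
If (11) holds at the scale $s_-$ of the preceding group, then rescaling gives, for $s\ge s_-$,
$$A:=[\sigma]_s^{0,m}\gtrsim Ts^{-\lambda_m},\qquad[\sigma]_s^{m+1,L}\lesssim(s_-/s)A.\tag{12}$$
Before the first group, (12) holds with $s_-=0$.

Let $G$ be the next group, $s$ its scale, and $B=[\theta]_s^{m+1,L}$. Lemma 1 gives $B\lesssim[\theta]_s^{m+1,m'}$. Apply Step 1 with $P=\{i\in G:|x_i|\ll s\}$ and $Q=G\setminus P$. The members of $P$ were left unused at the previous scale, so their orders exceed $\lambda_m$. By (9), $\theta(t^\lambda\chi)=0$ for $\lambda\le\lambda_m$, and (10) yields $[\theta]_s^{0,m}\lesssim B$.

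If $B\ll A$, it follows that $[\sigma']_s^{0,m}\gtrsim A$. If $B\gtrsim A$, then (12) and $s_-\ll s$ give $[\sigma']_s^{m+1,m'}\gtrsim B$. In both cases
$$[\sigma']_s^{0,m'}\gtrsim A+B\gtrsim[\sigma']_s^{0,L}.$$
Since $T's^{-\lambda_{m'}}=Ts^{-\lambda_m}$, this proves (11).

After all scales have been visited, apply Step 1 with $s=1$, with $P$ the set of inner indices and $Q$ the remaining ones. For $\lambda\le\lambda_m$, the unused inner evaluations annihilate $t^\lambda$, so (9) gives $(\tau+\sigma^0)(t^\lambda\chi)=\sigma_\lambda$. The functional $\tau+\sigma^0$ vanishes on $t^{\lambda_0}$ and agrees with $\tau$ on the other monomials. Hence (10) and (12) give, for the final $\sigma,m,T$,
$$[\tau]_1^{1,L}\gtrsim[\sigma]_1^{0,m}\gtrsim T.\tag{13}$$

*Step 4: counting the exponents.* The final $T$ is $\prod_Gs_G^{2|G|-1}$, possibly multiplied by one further factor $s_*^{d-1}$. This factor occurs only for the sequence $0,1,d+1,\dots$, and $s_*$ is the scale at which $m$ first exceeds $1$. By then at least two evaluations have been used. One of them has index at most $k-1$, so
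$$s_*^{d-1}\gtrsim\varepsilon^{(d-1)p_{k-2}}.\tag{14}$$

Put $W(G)=\sum_{i\in G}p_{i-1}$ and $i_0=\min G$. If $G\ne\{1,2\}$, then $(2|G|-1)p_{i_0-1}\le W(G)$. This follows from (2) when $G$ does not contain both $1$ and $2$. When it contains both and $|G|\ge3$, it follows from $p_2\ge3$, since
$$W(G)\ge2+3(|G|-2)\ge2|G|-1.$$
As $s_G\gtrsim\varepsilon^{p_{i_0-1}}$, we obtain
$$s_G^{2|G|-1}\gtrsim\varepsilon^{W(G)}\qquad(G\ne\{1,2\}).\tag{15}$$
The groups are disjoint subsets of $\{1,\dots,k\}$. If $\{1,2\}$ is not a group, then (1) and (13)–(15) prove (8).

If $\{1,2\}$ is a group, its scale is $\gtrsim\varepsilon$, so it misses (15) by at most one factor $\varepsilon$. Any other group with $s_G\gtrsim\varepsilon$ recovers this factor, because $2|G|-1\le W(G)-1$ for that group. So (8) follows in this case too.

*Step 5: the remaining case.* Now $\{1,2\}$ is the last group, and $s_-\ll\varepsilon\lesssim s$. Let $m,T,\sigma$ be the values before it is added, and let $\theta,A,B$ be as in Steps 2 and 3. Put $q=\lambda_{m+1}$ and $g=\lambda_{m+2}-\lambda_{m+1}\in\{1,d\}$. By (6), $j_1,j_2\le q$, so Lemma 2 gives
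$$[\theta]_s^{m+1,m+2}\gtrsim(\varepsilon/s)^gB.$$
Either $g=1$, or $m=0$ and $s_-=0$. Therefore (12) gives $[\sigma]_s^{m+1,m+2}\ll(\varepsilon/s)^gA$. Distinguishing $B\ll A$ from $B\gtrsim A$ as before, we find $[\sigma']_s^{0,m+2}\gtrsim(\varepsilon/s)^gA$. Consequently
$$[\sigma']_1^{0,m+2}\gtrsim s^{\lambda_{m+2}}(\varepsilon/s)^g\,Ts^{-\lambda_m}\gtrsim T\varepsilon^{\lambda_{m+2}-\lambda_m}.$$

The exponent $\lambda_{m+2}-\lambda_m$ is $2$ or $2+(d-1)$. The second value occurs only if $T$ does not yet contain the factor $s_*^{d-1}$. Since $W(\{1,2\})=2$ and $p_{k-2}\ge1$, relations (1), (14) and (15) show that the right side is $\gtrsim\varepsilon^{p_k}$. The first inequality of (13), applied to the final functional $\sigma'$, proves (8). $\square$

We now use Lemma 3 to move a zero while keeping it flat and preserving the answers already given. Fix a scalar method $\Phi$. By extending its rules arbitrarily and adding unused evaluations, we may suppose that it is always defined on entire functions and makes exactly $N$ evaluations.

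Let $\mathcal F$ be the set of real polynomials with $|f(t)-t|+|f'(t)-1|<1/2$ on $[-1,1]$ whose unique zero in that interval is $d$-flat. Write $\|h\|_R=\max_{|z|\le R}|h(z)|$, with $z$ complex.

**Lemma 4.** *Let $f\in\mathcal F$ have zero $\alpha$, let $\mathcal Z$ be a finite set of evaluations at nodes different from $\alpha$, and let $R\ge2$ and $\eta>0$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some $\tilde f\in\mathcal F$ with zero $\tilde\alpha$ satisfies:*

1. *$\tilde f$ and $f$ agree on $\mathcal Z$, $\|\tilde f-f\|_R\le\eta$ and $|\tilde\alpha-\alpha|\le\varepsilon/2$;*
2. *$\tilde\alpha$ is neither a node of $\mathcal Z$ nor a node used in computing $\Phi_{\tilde f}(\alpha+\varepsilon)$;*
3. *$|\Phi_{\tilde f}(\alpha+\varepsilon)-\tilde\alpha|\ge c\,\varepsilon^{p_N}$.*

**Proof.** Decrease $\eta$ so that perturbations of norm at most $\eta$ preserve the inequality defining $\mathcal F$. All runs start at $\alpha+\varepsilon$, and all constants below are independent of $\varepsilon$.

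For $k=0,\dots,N$ we construct $f_k\in\mathcal F$, with zero $\alpha_k$ and agreeing with $f$ on $\mathcal Z$, such that
$$\|f_k-f\|_R\le\frac{k\eta}{N+1},\qquad|\alpha_k-\alpha|\le\frac{k\varepsilon}{2(N+1)}.$$
We also require that the first $k$ evaluations $(y_i,j_i)$ of the run on $f_k$, followed by $\mathcal Z$, form a $(k,c_k,\varepsilon)$-separated list when the origin is moved to $\alpha_k$, for some constant $c_k>0$. We start with $f_0=f$.

Given $f_k$, put $\delta=\varepsilon^{p_k}$ and consider real $\beta$ with $|\beta-\alpha_k|\le b\delta$. If the constant $b\in(0,1)$ is small, the list is $(k,c_k/2,\varepsilon)$-separated with the origin at $\beta$. Let $M$ be given by Lemma 3; it does not depend on $b$. For a combination $\tau$ of the translated list, put $\|\tau\|=\max\{|\tau_\lambda|:\lambda\in S^*,\ \lambda\le M\}$. Lemma 3 and downward induction on $j$ give
$$|\tau_0|\le(M/\delta)\|\tau\|,\qquad|\tau_j|\le(M/\delta)^{d+1-j}\|\tau\|\quad(2\le j\le d).$$

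Let $u(t)=u_0+\sum_{j=2}^du_jt^j$, where $u_j=f_k^{(j)}(\beta)/j!$. Flatness at $\alpha_k$ and Cauchy's estimates give $|u_0|\le Cb\delta$ and $|u_j|\le Cb\delta^{d+1-j}$, with $C$ independent of $b$. Hence
$$|\tau(u)|\le Cb\,dM^d\|\tau\|.$$
By the Hahn–Banach theorem, there is a real polynomial $v=\sum_{\lambda\in S^*,\,\lambda\le M}v_\lambda t^\lambda$ with $\sum|v_\lambda|\le Cb\,dM^d$ and $\tau(v)=\tau(u)$ for all these $\tau$. Define
$$f_{k,\beta}(t)=f_k(t)+v(t-\beta)-u(t-\beta).$$
Fix $b\le1/(2N+2)$ so small that $\|f_{k,\beta}-f_k\|_R\le\eta/(N+1)$. Then $f_{k,\beta}\in\mathcal F$ has its $d$-flat zero at $\beta$. It agrees with $f_k$ on $\mathcal Z$ and on the first $k$ evaluations.

If $k<N$, the next evaluation $(y_{k+1},j_{k+1})$ is therefore the same for all $\beta$. The new separation requirements are $|y_{k+1}-\beta|\ge c_{k+1}\delta$ and, when $k=1$ (so that $\delta=\varepsilon$),
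$$|y_1-\kappa y_2-(1-\kappa)\beta|\ge c_2\delta\qquad(\kappa\in\mathcal K).$$
Since $1\notin\mathcal K$, these exclude a set of values of $\beta$ of measure $O(c_{k+1}\delta)$. For a small constant $c_{k+1}\le c_k/2$ some $\beta$ remains, and we take $f_{k+1}=f_{k,\beta}$.

If $k=N$, the output is the same for all $\beta$. It is at distance at least $b\delta$ from one of the points $\beta=\alpha_N\pm b\delta$, and we take $\tilde f=f_{N,\beta}$. Property 2 follows from separation. $\square$

**Theorem 3.** *Let $d\ge2$ and $n,N\ge1$. For every method with $N$ evaluations there are an entire map $F$, real on $\mathbb R^n$, a $d$-flat zero $\alpha\in\mathbb R^n$ of $F$, and real points $x_l\to\alpha$, $x_l\ne\alpha$, such that*
$$\frac{\|\Phi_F(x_l)-\alpha\|}{\|x_l-\alpha\|^p}\longrightarrow\infty\qquad\text{for every }p>p_N.$$
*In particular, for $n=1$ and $N\ge2$, the maximal order at $d$-flat zeros is exactly $p_N$.*

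**Proof.** Let first $n=1$. Start with $F_0(t)=t$, $\alpha_0=0$ and $\eta_1=1/16$. At stage $l\ge1$, apply Lemma 4 to $F_{l-1}$ with $R=l+1$, $\eta=\eta_l$, and $\mathcal Z$ the set of evaluations made in the runs selected at earlier stages. Property 2 makes this possible.

Choose $\varepsilon_l<1/l$ so small that the lemma applies and $\varepsilon_l^{1/l}\le c$. We obtain $F_l\in\mathcal F$, with zero $\alpha_l$, and a point $x_l=\alpha_{l-1}+\varepsilon_l$ such that
$$|\Phi_{F_l}(x_l)-\alpha_l|\ge e_l:=\varepsilon_l^{\,p_N+1/l}.$$
Set $\eta_{l+1}=\min\{\eta_l/2,\,e_l/16\}$.

The $F_l$ converge locally uniformly to an entire function $F$ with $\|F-F_0\|_2\le1/8$. Hence $F'\ge7/8$ on $[-1,1]$, and $F$ has a unique zero $\alpha$ there. Since $\|F-F_l\|_2\le e_l/8$, we have $|\alpha-\alpha_l|\le e_l/4$. In particular $\alpha_l\to\alpha$, so $\alpha$ is $d$-flat.

Every later stage preserves the answers of the $l$th run, so $\Phi_F(x_l)=\Phi_{F_l}(x_l)$. Thus
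$$0<x_l-\alpha<2\varepsilon_l,\qquad|\Phi_F(x_l)-\alpha|\ge\tfrac34\,\varepsilon_l^{\,p_N+1/l},$$
which proves the assertion for $n=1$.

For $n>1$ we use the embedding of [8]. If $F(y)=(f(y_1),y_2,\dots,y_n)$, the whole tensor $F^{(j)}(y)$ is determined by $y$ and $f^{(j)}(y_1)$. Starting at $(x,0,\dots,0)$ and keeping the first coordinate of the output defines a scalar method with $N$ evaluations, to which the first part applies. A $d$-flat zero of $f$ gives a $d$-flat zero of $F$.

The last statement follows from Theorem 2. $\square$

## 4. Efficiency indices and examples

**Corollary 1.** *For $n=1$ and $d\ge2$, the supremum of the efficiency indices at $d$-flat zeros is the largest root $\rho_d$ of $t^3-2t^2-(d-1)(t-1)$. It is not attained.*

**Proof.** The cubic has a negative root, a root in $(0,1)$ and a root $\rho_d>2$. Their sum is $2$, so $\rho_d$ has strictly the largest modulus. By (2), $p_N$ is a combination of their $N$th powers. The coefficient of $\rho_d^N$ is nonzero because $p_N\ge1$ for all $N$. Hence $p_N^{1/N}\to\rho_d$.

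Moreover, $1=1/(\rho_d-1)+(d-1)/\rho_d^2$. Induction in (1) then gives $p_N<\rho_d^N$ for $N\ge1$. Theorems 2 and 3 complete the proof. $\square$

For example, $\rho_2=1+2\cos(2\pi/7)$. Since $\rho_d^2-\rho_d-d=1/(\rho_d-1)>0$, the methods (3) with large $N$ have a higher index than the secant method, although they use no memory.

Table 1 compares these values. The column "Quadrature" is $(2d+1)^{1/(d+2)}$, the index given by [4] with the Gaussian rule. Formula (4) exceeds order $2d+1$ with three evaluations for every $d\ge2$. For $d=2$, the four evaluations that give order $5$ in [4] can give order $14$, and no more.

**Table 1.** Maximal orders and efficiency indices for $n=1$.

| $d$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ | $p_6$ | Quadrature | Newton | Secant | $\rho_d$ |
|---|---|---|---|---|---|---|---|---|---|
| 2 | 3 | 6 | 14 | 31 | 70 | 1.495 | 1.732 | 2.000 | 2.247 |
| 3 | 4 | 8 | 22 | 52 | 132 | 1.476 | 2.000 | 2.303 | 2.481 |
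| 4 | 5 | 10 | 32 | 79 | 224 | 1.442 | 2.236 | 2.562 | 2.700 |
| 5 | 6 | 12 | 44 | 112 | 352 | 1.409 | 2.449 | 2.791 | 2.903 |

The bound is also attained on systems whose last $n-1$ equations are affine, for starting points that satisfy those equations. They define a line, which is reached by one Newton step and whose direction can be read from $F'(x)$. On this line the first component has a $d$-flat zero, so (3) applies and its iterates stay on the line. Test problem (a) of [4] is of this type, and so is the map constructed in Theorem 3.

The last example shows that Theorem 3 depends on each evaluation being a single derivative at a point.

**Proposition 1.** *Let $\alpha$ be a $d$-flat zero of a scalar analytic function $f$, with $d\ge2$. Put*
$$y=x-\frac{f(x)}{f'(x)},\qquad\Lambda=f(y)+\frac{(x-y)^d}{(d+1)\,(d+1)!}\,f^{(d)}(y),$$
$$u=x-y+\frac{\Lambda}{f'(x)},\qquad z=y-\frac{(d+1)\Lambda}{(d+2)f(x)/u-f'(x)}.$$
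*Then $z-\alpha=O(|x-\alpha|^{2d+3})$. Thus the three adaptively chosen linear functionals $f(x)$, $f'(x)$ and $\Lambda$ give order $p_3+1$.*

**Proof.** Write $f(\alpha+t)=bt+at^{d+1}+a't^{d+2}+O(t^{d+3})$, $e=x-\alpha$ and $\eta=y-\alpha=O(e^{d+1})$. Then $f^{(d)}(y)=(d+1)!\,a\eta+O(\eta^2)$ and $(x-y)^d=e^d+O(e^{2d})$. Hence
$$(d+1)\Lambda=\eta\big((d+1)b+ae^d+O(e^{2d})\big),\qquad u=e\big(1+O(e^{2d})\big).$$
In the denominator the terms containing $a'$ cancel. Since $2d\ge d+2$,
$$(d+2)f(x)/u-f'(x)=(d+1)b+ae^d+O(e^{d+2}).$$
Therefore $z-\alpha=\eta\cdot O(e^{d+2})=O(e^{2d+3})$. $\square$

## 5. Conclusions

For real scalar equations and $d,N\ge2$, the hypothesis under which the interpolation variants of Newton's method reach order $2d+1$ allows order exactly $p_N$ among deterministic methods without memory that make $N$ evaluations. One value of $f'$ and $N-1$ values of $f$ attain it. Evaluating $f'',\dots,f^{(d)}$ cannot improve it, although these functions also vanish at the solution.

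The upper bound holds for systems of every size. We have not determined the exact maximal order for general systems with $n\ge2$, nor for arbitrary linear functionals, where Proposition 1 shows that the answer is different.
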